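\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{A Burke Theorem for Equal-Period Flows: Quasi-Deterministic Bounds in Feed-Forward Processor-Sharing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Periodic flows with a common period and independent, uniform phases form an aggregate whose burstiness is, with large probability and at all times, far below the deterministic bound. This applies at the first node. Further on, the flows have delayed one another, and their phases may be dependent. We show that processor sharing (ideal fair queueing with equal weights) creates no such dependence. For a common period and arbitrary packet sizes, in the steady state of any feed-forward network of processor-sharing links with loads below one, the phases at every link are exactly independent and uniform. Single-node burstiness bounds therefore hold unchanged at every hop. In the same setting, we obtain the exact law of the state of each link, the exact mean end-to-end delay, and a bound that holds for all packets of a flow with probability $1-\varepsilon$. This bound is linear in the hop count and, at fixed loads, does not grow with the number of flows. We also bound delays for different, commensurate periods when the network is shallow enough, and for arbitrary periods and topologies when link rates are partitioned. Last, the scheduler matters. For every $\rho\in(0,1)$, there is a feed-forward network with suitably chosen link rates, loads at most $\rho$ and routes of $O(1/\rho)$ hops in which every non-preemptive, work-conserving scheduler synchronizes all flows exactly.
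\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the critical traffic in time-sensitive networks is periodic, and it reaches its destination through several switches. Deterministic network calculus~\cite{LT01,BBL18} bounds its delay by allowing all sources to emit at the same instant. Tabatabaee, Bouillard and Le Boudec~\cite{TBL23} showed how much is gained by discarding this unlikely event. If $n$ flows with the same period and packet size have independent, uniform phases, their aggregate burstiness is $O(\sqrt{n\log n})$ packets rather than $n$, \emph{at all times}, with large probability. They call such a bound \emph{quasi-deterministic}.

Their bound concerns flows as they leave their sources. For networks, they suggest bounding groups of flows at the ingress and propagating these bounds with deterministic methods. This loses the gain when few flows share a route, and the propagated bounds can grow geometrically with the depth of the network. The underlying difficulty is a central one in stochastic network calculus: flows that have shared a queue are in general no longer independent. Does the gain survive inside the network? For FIFO queues, a positive answer was conjectured in the 1990s under the name of \emph{negligible jitter}~\cite{BMR97,BPR01}.

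In this paper, we show that the answer depends on the scheduler. With processor sharing (PS), nothing at all is lost. With a non-preemptive, work-conserving scheduler, everything can be lost. All results concern the steady state of store-and-forward networks with loads below one. Our contributions are the following:
\begin{enumerate}
\item We prove an analogue of Burke's theorem for flows with a common period. A PS link maps arrival phases to departure phases by a measure-preserving bijection. Hence, in a feed-forward PS network, the phases at every link are independent and uniform, whatever the routes, packet sizes, link rates and depth (Theorem~\ref{thm:burke}).
\item In the same setting, we find the exact law of the state of each link (Proposition~\ref{prop:product}) and the exact mean end-to-end delay. With probability $1-\varepsilon$, no packet of a given flow is slowed down by more than a factor $1+(1+\log\frac1\varepsilon)/\log\frac1\rho$ compared with an empty network, where $\rho$ is the largest load on its route (Theorem~\ref{thm:delay}).
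\item For different periods with a common multiple, we bound all busy periods of a feed-forward PS network by a logarithmic number of transmission times, provided that these bounds and the latencies add up to at most half the smallest period along every path (Theorem~\ref{thm:hetero}). Arbitrary periods and cyclic topologies are covered if each link is split into fixed-rate lanes (Corollary~\ref{cor:lanes}).
\item We build a feed-forward network, with tuned link rates, loads at most $\rho$ and $O(1/\rho)$ hops per flow, in which every non-preemptive, work-conserving scheduler almost surely synchronizes all $n$ flows (Theorem~\ref{thm:sync}). The negligible jitter conjecture is thus false if arbitrary routes and link rates are allowed.
\end{enumerate}
Section~\ref{sec:model} gives the model and Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:homog} and~\ref{sec:hetero} treat a common period and different periods, Section~\ref{sec:sync} treats non-preemptive schedulers, and Section~\ref{sec:num} evaluates the bounds.

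\section{Assumptions and Problem Statement}\label{sec:model}

We write $\T=\R/\Z$ and $[x]^+=\max(x,0)$. Logarithms are natural.

\paragraph{Assumptions.}
There are $n$ flows. Flow $f$ emits a packet of size $\ell_f$ every $\tau_f$ time units, with phase $\phi_f$. The phases are independent, and $\phi_f$ is uniform on $[0,\tau_f)$. Flow $f$ follows a fixed route $R_f$, which is a sequence of distinct links.

Link $j$ has rate $c_j$, an unlimited buffer and a constant latency $\delta_j\geq0$: a packet reaches the next link, or its destination, $\delta_j$ after its last bit is sent. The link carries a set $F_j$ of $n_j$ flows, of total rate $r_j=\sum_{f\in F_j}\ell_f/\tau_f$. We always assume that the load $\rho_j=r_j/c_j$ is less than one. The \emph{transmission time} of $f$ at $j$ is $s_{f,j}=\ell_f/c_j$. The \emph{workload} is the time needed to send all bits present. A \emph{busy period} is a maximal interval during which the link holds a packet.

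Link $j$ is a \emph{predecessor} of $j'$ if $j'$ immediately follows $j$ on some route. The network is \emph{feed-forward} if the directed graph so defined is acyclic. A \emph{path} is a directed path in this graph, and the \emph{depth} is the largest number of links in a path.

A \emph{PS link} that holds $N$ packets serves each of them at rate $c_j/N$. As long as no flow has two packets at the link, this is generalized processor sharing (GPS) with equal weights~\cite{PG93}, the bit-by-bit round robin that fair queueing imitates~\cite{DKS89}. The following facts are standard.

\begin{lemma}[Steady state]\label{lem:steady}
Consider a work-conserving link.
\begin{enumerate}
\item If its arrivals are $T$-periodic with load $\rho<1$, its only $T$-periodic workload process is
\begin{equation}\label{eq:loynes}
W(t)=\sup_{u\leq t}\{\text{work arriving in }[u,t]-(t-u)\},
\end{equation}
and the link is then empty for a time $(1-\rho)T$ in each period.
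\item Suppose that two copies of the link receive the same packets after time $t_0$. When the copy with the larger workload at $t_0$ is empty, so is the other. Under PS, their later departures coincide.
\end{enumerate}
\end{lemma}
\begin{proof}
A periodic workload requires the link to be busy for a time $\rho T$ per period, so it vanishes in every period. Solving the workload equation from such an instant gives~\eqref{eq:loynes}, which is itself a finite, periodic solution. For item~2, the workload equation preserves the order of two solutions, and the evolution of an empty PS link depends only on the later arrivals.\qed
\end{proof}

Consider a feed-forward PS network whose periods have a common multiple $T$. Applying Lemma~\ref{lem:steady} link by link shows that it has a unique $T$-periodic evolution, the \emph{steady state}. It also shows that a network that starts empty coincides exactly with the steady state after a finite warm-up. We make no claim about the warm-up.

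\paragraph{Problem Statement.}
Let $A_j[s,t)$ be the number of bits that arrive at link $j$ during $[s,t)$ in steady state. The aggregate burstiness at $j$ is
\begin{equation}
B_j=\sup_{s\leq t}\{A_j[s,t)-r_j(t-s)\}.
\end{equation}
Let $D_f$ be the largest end-to-end delay of any packet of flow $f$ in steady state. Given $\varepsilon\in(0,1)$, we look for $b$ and $d$ such that $\P(B_j>b)\leq\varepsilon$ and $\P(D_f>d)\leq\varepsilon$. As in~\cite{TBL23}, the supremum over time is inside the probability.

\section{Background and Related Works}\label{sec:related}

A single queue fed by independent periodic flows is classical. Roberts and Virtamo~\cite{RV91} study its workload at a typical instant, Hajek~\cite{Haj94} also studies its maximum, and~\cite{TBL23} bounds the aggregate burstiness. Humblet, Bhargava and Hluchyj~\cite{HBH93} analyze such queues with ballot theorems.

For networks of FIFO queues, Brichet, Massouli\'e and Roberts~\cite{BMR97} and Bonald, Prouti\`ere and Roberts~\cite{BPR01} conjectured that flows that are periodic at the ingress remain no worse than Poisson flows of the same rate. Massouli\'e~\cite{Mas98} proved a large-deviations version for feed-forward networks. For Poisson sources, Harchol-Balter and Wolfe~\cite{HW95} compare FIFO with PS under Markovian routing, and show that the comparison of constant with exponential service times can fail for general routes.

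Two other approaches give guarantees at all times. Deterministic analysis of GPS~\cite{PG93} guarantees a rate $c_j/n_j$ to each flow, which amounts to $n_j$ transmission times per hop. Jitter control~\cite{VZF91} makes the delay of each hop constant, and so trivially preserves the phases. It needs a configured delay bound, and it holds packets that could be sent.

The closest results to ours concern Poisson arrivals: Burke's theorem~\cite{Bur56}, and the product form of PS networks with general service times~\cite{BCMP75,Kel79}. We borrow time reversal from Kelly~\cite{Kel79} and virtual time from~\cite{PG93}. These theorems do not apply as they stand to periodic flows, whose future arrivals are determined by their past. We replace the Markov property by the computation of a Jacobian. Queues on a discrete ring, with random service opportunities, also appear in the work of Ferrari and Martin~\cite{FM07} on exclusion processes. To our knowledge, the preservation of independent phases by a PS link is new.

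\section{Homogeneous Case: A Common Period}\label{sec:homog}

In this section, we assume
\begin{itemize}
\item[{\bf (P)}] The network is feed-forward, every link is a PS link, and there exists $\tau>0$ such that $\tau_f=\tau$ for all $f$. Packet sizes are arbitrary.
\end{itemize}
In steady state, each flow is then periodic at each link, so it has an arrival phase and a departure phase there. By Lemma~\ref{lem:steady}, busy periods are shorter than $\tau$, so each of them contains at most one packet per flow.

We begin with a single link, and take $\tau$ as the unit of time.

\begin{proposition}[One link]\label{prop:main}
Consider a PS link fed by $n$ flows of period $1$, with transmission times $s_1,\dots,s_n$ and $\sum_f s_f<1$. Let $\Phi:\T^n\to\T^n$ map the arrival phases to the departure phases in steady state. Then $\Phi(-\Phi(x))=-x$ for all $x$, and $\Phi$ preserves the uniform measure.
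\end{proposition}

\begin{proof}
\textbf{Step 1: time reversal.}
Let the packets of flow $f$ be present during the intervals $[x_f,x_f+\theta_f)+\Z$, and let $N(t)$ count the packets present at $t$. These intervals describe the steady state if and only if
\begin{equation}\label{eq:ps}
\int_{x_f}^{x_f+\theta_f}\frac{dt}{N(t)}=s_f\qquad\text{for all }f.
\end{equation}
This condition is invariant under $t\mapsto-t$. So if $y=\Phi(x)=x+\theta$, then $\theta$ is also the vector of sojourn times for the arrival phases $-y$, and $\Phi(-y)=-y+\theta=-x$. In particular, $\Phi$ is a bijection.

\textbf{Step 2: coordinates for a busy period.}
Consider a busy period $[t_0,t_1)$. Number its packets $1,\dots,k$ in order of arrival, and let $a_f$ and $d_f$ be their arrival and departure times. The virtual time $V(t)=\int_{t_0}^t dt'/N(t')$ is strictly increasing on $[t_0,t_1]$. Set $v_f=V(a_f)$, so that $v_1=0$ and $V(d_f)=v_f+s_f$. The time elapsed since $t_0$ equals the total service given. Hence the inverse of $V$ is
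\begin{equation}\label{eq:inverse}
t(v)=t_0+\sum_{g=1}^k\min\{[v-v_g]^+,s_g\},
\end{equation}
and $a_f=t(v_f)$, $d_f=t(v_f+s_f)$. We use $\xi=(t_0,v_2,\dots,v_k)\in\R^k$ as coordinates.

Call $x$ \emph{regular} if its $2n$ arrival and departure phases are distinct. Different busy periods are separated by idle intervals. So if $x$ is not regular, then in some busy period there are $f\neq g$ with $v_f-v_g\in\{0,s_g,s_g-s_f\}$. This confines $\xi$ to finitely many hyperplanes of $\R^k$. The map $\xi\mapsto(a_1,\dots,a_k)$ is Lipschitz, so their image is a null set. There are finitely many choices for the ordered set of flows in the busy period. Thus almost every $x$ is regular.

\textbf{Step 3: two Jacobians.}
Let $x$ be regular and fix one of its busy periods. Near $\xi$, the times $a_f$ and $d_f$ are affine in the coordinates. Let $N_f^-$ be the number of packets that $f$ finds on arrival, and $N_f^+$ the number that it leaves behind. By~\eqref{eq:inverse},
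\[
a_f=t_0+\sum_{g<f}\min\{v_f-v_g,\,s_g\}.
\]
The Jacobian matrix of $a$ is therefore triangular, with diagonal $1,N_2^-,\dots,N_k^-$, and
\begin{equation}\label{eq:jacA}
\Bigl|\det\frac{\partial a}{\partial\xi}\Bigr|=\prod_{f\neq1}N_f^-\geq1.
\end{equation}

Let $m$ be the last packet to leave, and set $w_f=(v_m+s_m)-(v_f+s_f)$. We have $t_1=t_0+\sum_g s_g$. Since $t_1-d_f$ is the service that remains to be given at $d_f$,
\[
d_f=t_1-\sum_{g:\,d_g>d_f}\min\{w_f-w_g,\,s_g\}.
\]
Take the packets in reverse order of departure. In the coordinates $(t_1,(w_f)_{f\neq m})$, the Jacobian matrix of $d$ is triangular, with diagonal entries $1$ and $-N_f^+$ for $f\neq m$. The change from $\xi$ to these coordinates is affine, and its inverse is given by $v_f=(w_1+s_1)-(w_f+s_f)$. Both linear parts have integer entries, so the determinant of the change is $\pm1$. Hence
\begin{equation}\label{eq:jacD}
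\Bigl|\det\frac{\partial d}{\partial\xi}\Bigr|=\prod_{f\neq m}N_f^+ .
\end{equation}

Over the busy period, $N$ goes from $0$ back to $0$ in unit steps. For each $i\geq1$, it therefore steps from $i$ to $i+1$ as often as from $i+1$ to $i$. So the products in~\eqref{eq:jacA} and~\eqref{eq:jacD} have the same factors, and they are equal.

\textbf{Step 4: conclusion.}
Let $x$ be regular, and collect the coordinates of all its busy periods in one period; there are $n$ of them in total. After a small perturbation of these coordinates, \eqref{eq:inverse} still defines disjoint busy periods that satisfy~\eqref{eq:ps}. By uniqueness, they form the steady state for the perturbed arrival phases. By~\eqref{eq:jacA}, these phases fill a neighborhood of $x$. So the regular set is open, and on it $\Phi$ is locally affine with determinant $\pm1$. As $\Phi$ is injective, it preserves the measure of every Borel subset of the regular set. That set has full measure, hence so has its image, and the claim follows.\qed
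\end{proof}

Call a set $U$ of links \emph{closed} if it contains the predecessors of each of its links. The links of a route that lie in a closed set form an initial part of the route. Let $x^U_f\in\R/\tau\Z$ be the phase of flow $f$ after this part, with $x_f^U=\phi_f$ if it is empty.

\begin{theorem}[Burke theorem for periodic flows]\label{thm:burke}
Assume model {\bf (P)}. For every closed set $U$, the phases $x^U_1,\dots,x^U_n$ are independent and uniform. In particular, at every link $j$, the arrival phases of the flows of $F_j$ are independent and uniform.
\end{theorem}

\begin{proof}
We use induction on $|U|$; the case $U=\emptyset$ is our assumption on the sources. Otherwise, as the network is feed-forward, some $j\in U$ is not a predecessor of any link of $U$. Then $U'=U\setminus\{j\}$ is closed, and $(x^{U'}_f)_{f\in F_j}$ are the arrival phases at $j$. The vector $x^U$ is obtained from $x^{U'}$ by applying the map $\Phi$ of link $j$ to these coordinates and adding $\delta_j$ to them. The other coordinates do not change. By Proposition~\ref{prop:main}, this preserves the uniform measure. For the last claim, let $U$ be the set of links other than $j$ from which a path leads to $j$.\qed
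\end{proof}

\begin{corollary}[Burstiness does not grow]\label{cor:burst}
Assume model {\bf (P)}. For every link $j$, $B_j$ has the same law as the aggregate burstiness of the flows of $F_j$ at their sources. For example, if $n_j>1$ and all these flows have packet size $\ell$, then Corollary~1 of~\cite{TBL23} gives
\begin{equation}\label{eq:burst}
\P\Bigl(B_j>\ell\Bigl\lceil1-\tfrac1{n_j}+\sqrt{\tfrac12(n_j-1)\log(n_j/\varepsilon)}\Bigr\rceil\Bigr)\leq\varepsilon .
\end{equation}
\end{corollary}

The same holds for any function of the arrival phases at $j$, such as the largest backlog. The scheduler of $j$ itself plays no role in this: only the links upstream of $j$ need to use PS.

\medskip\noindent{\bf Remarks.}
1. Equal weights are needed. Take two flows and GPS weights $\omega_1>\omega_2$. If flow~2 arrives a time $a$ after flow~1, with $a$ slightly less than $s_1$, it leaves $s_2-(s_1-a)\omega_2/\omega_1$ after flow~1. This map is a strict contraction, so the difference of the departure phases is not uniform.

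\noindent 2. The feed-forward assumption is needed. Let two flows of period $1$ cross two PS links in opposite orders, with no latency and all transmission times equal to $s<1/4$. Whenever $\phi_2-\phi_1\in(s,2s)$, flow~2 reaches the first link of flow~1 exactly $3s$ after flow~1 does.

\medskip
We now turn to delays. The \emph{state} of a link is the pair $(S,u)$, where $S$ is the set of flows that have a packet present, and $u_f\in[0,s_f)$ is the service received so far by $f\in S$, in units of time at full rate. Let $e_k$ be the $k$-th elementary symmetric polynomial, with $e_0=1$.

\begin{proposition}[Product form]\label{prop:product}
Consider a PS link fed by a set $F$ of $n$ flows of period $1$ with independent, uniform phases, and let $\rho=\sum_{f\in F}s_f<1$. At any fixed time, the law $\pi_F$ of the state gives mass $1-\rho$ to $S=\emptyset$. For $S\neq\emptyset$, it has on $\prod_{f\in S}[0,s_f)$ the constant density
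\begin{equation}\label{eq:product}
|S|!\;q_S,\qquad\text{where } q_S=1-\sum_{g\in F\setminus S}s_g .
\end{equation}
For $k\geq1$, the number $N$ of packets present satisfies
\begin{equation}\label{eq:tail}
\P(N\geq k)=k!\,e_k\bigl((s_f)_{f\in F}\bigr)\leq\rho^k\exp\Bigl(-\frac{k(k-1)}{2n}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
The law of the state does not depend on time, because shifting all phases by the same amount preserves their law. The mass of $\emptyset$ is given by Lemma~\ref{lem:steady}. We prove~\eqref{eq:product} by induction on $n$; there is nothing to prove for $n=0$. We may assume that the phase vector $x$ is regular.

\textbf{Step 1: an arriving packet of $f$ finds a state of law $\pi_{F\setminus\{f\}}$.}
The link is empty at some instant of $(x_f-1,x_f)$. By~\eqref{eq:loynes}, a link fed by the same flows without $f$ is empty at that instant too. The two links then receive the same packets until $x_f$. So $f$ finds the state of the second link at time $x_f$, and $x_f$ is independent of that link.

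\textbf{Step 2: a departing packet of $f$ leaves a state of law $\pi_{F\setminus\{f\}}$.}
By time reversal, this state is the one that $f$ finds when the arrival phases are $-\Phi(x)$, with every $u_g$ replaced by $s_g-u_g$. By Proposition~\ref{prop:main}, $-\Phi(x)$ is uniform. By the induction hypothesis, the replacement leaves $\pi_{F\setminus\{f\}}$ unchanged.

\textbf{Step 3: balance over one period.}
Fix $S\neq\emptyset$ and a smooth function $h:\R^S\to\R$, and write $\mathcal Dh=\sum_{f\in S}\partial h/\partial u_f$. The function $t\mapsto\ind{S(t)=S}\,h(u(t))$ is periodic, so its drift and its jumps over one period sum to zero. Its drift is $\ind{S(t)=S}\,\mathcal Dh(u(t))/|S|$.

Each flow arrives once and leaves once per period. For $f\notin S$, the two corresponding jumps cancel in expectation, by Steps~1 and~2. For $f\in S$, the arrival adds $h|_{u_f=0}$ if it finds the set $S\setminus\{f\}$, and the departure subtracts $h|_{u_f=s_f}$ if it leaves that set. Under $\pi_{F\setminus\{f\}}$, this set has density $(|S|-1)!\,q_S$, which is the same for all $f\in S$. Taking expectations gives
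\begin{align*}
\frac1{|S|}\,\E\bigl[\ind{S(0)=S}\mathcal Dh(u(0))\bigr]
&=(|S|-1)!\,q_S\sum_{f\in S}\int\bigl(h|_{u_f=s_f}-h|_{u_f=0}\bigr)\,du_{S\setminus\{f\}}\\
&=(|S|-1)!\,q_S\int\mathcal Dh(u)\,du ,
\end{align*}
where the integrals are over the products of the intervals $[0,s_g)$. Every smooth function $\gamma$ is of the form $\mathcal Dh$: fix $f\in S$ and take $h(u)=\int_0^{u_f}\gamma(u-(t,\dots,t))\,dt$. This proves~\eqref{eq:product}.

Summing~\eqref{eq:product} over $|S|=k$ gives $\P(N=k)=k!\,e_k-(k+1)!\,e_{k+1}$, hence the equality in~\eqref{eq:tail}. For $k\leq n$, Maclaurin's inequality $e_k\leq\binom nk(\rho/n)^k$ gives $k!\,e_k\leq\rho^k\prod_{i<k}(1-i/n)$, hence the inequality.\qed
\end{proof}

The expression $k!\,e_k$ is that of the birthday problem with unequal probabilities~\cite{CP00}. When $n\to\infty$ with equal sizes, it tends to $\rho^k$, as in the M/G/1 PS queue.

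\begin{theorem}[End-to-end delay]\label{thm:delay}
Assume model {\bf (P)}, and fix a flow $f$. For $j\in R_f$, let $\sigma_j=(s_{g,j}/\tau)_{g\in F_j\setminus\{f\}}$.
\begin{enumerate}
\item The mean delay is
\[
\E D_f=\sum_{j\in R_f}\Bigl(\delta_j+s_{f,j}\sum_{k\geq0}k!\,e_k(\sigma_j)\Bigr)\leq\sum_{j\in R_f}\Bigl(\delta_j+\frac{s_{f,j}}{1-\rho_j}\Bigr).
\]
\item Let $\varepsilon\in(0,1)$, $\lambda=1+\log(1/\varepsilon)$ and
\begin{equation}\label{eq:z}
z_j=\min\Bigl\{1+\frac{\lambda}{\log(1/\rho_j)},\;2+\sqrt{2n_j\lambda}\Bigr\}.
\end{equation}
Then $\P\bigl(D_f>\sum_{j\in R_f}(\delta_j+z_j\,s_{f,j})\bigr)\leq\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\tau=1$. All packets of $f$ have the same sojourn time $\theta_j$ at link $j$, and $D_f=\sum_j(\delta_j+\theta_j)$. By Theorem~\ref{thm:burke}, Proposition~\ref{prop:product} applies to every link.

\textbf{Step 1: one hop.}
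Fix $j$, and write $s=s_{f,j}$ and $F=F_j$. Let $\tilde N(u)$ be the number of packets present when the packet of $f$ has received service $u$. Since $du=dt/N(t)$, we have $\theta_j=\int_0^s\tilde N(u)\,du$. By~\eqref{eq:product}, the probabilities of the sets present satisfy $\pi_F(S)=|S|\,s\,\pi_{F\setminus\{f\}}(S\setminus\{f\})$ whenever $f\in S$. So, for every function $\psi$,
\[
\E\int_0^s\psi(\tilde N(u))\,du=\sum_{S\ni f}\frac{\psi(|S|)}{|S|}\,\pi_F(S)=s\,\E\psi(1+M_j),
\]
where $M_j$ is the number of packets present under $\pi_{F\setminus\{f\}}$. Taking $\psi(x)=x$ and using~\eqref{eq:tail} proves item~1. For convex $\psi$, Jensen's inequality gives
\begin{equation}\label{eq:convex}
\E\psi(\theta_j/s_{f,j})\leq\E\psi(1+M_j).
\end{equation}

\textbf{Step 2: comparison with an exponential variable.}
Let $Y$ be exponential with mean $1$. By~\eqref{eq:tail}, $M_j$ is stochastically smaller than $Y/\log(1/\rho_j)$. It is also stochastically smaller than $1+\sqrt{2n_jY}$, and
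\[
\sqrt{2n_jY}\leq\sqrt{2n_j\lambda}+\sqrt{n_j/(2\lambda)}\,(Y-\lambda).
\]
Using the comparison that attains the minimum in~\eqref{eq:z}, we find $b_j>0$ such that $1+M_j$ is stochastically smaller than $z_j+b_j(Y-\lambda)$. Set $X_j=\lambda+(\theta_j/s_{f,j}-z_j)/b_j$. By~\eqref{eq:convex}, $\E\psi(X_j)\leq\E\psi(Y)$ for every convex, non-decreasing $\psi$.

\textbf{Step 3: the whole route.}
Let $X$ be the average of the $X_j$ with weights proportional to $b_js_{f,j}$. By convexity, $\E\psi(X)\leq\E\psi(Y)$ for the same functions $\psi$, however the hops depend on each other. The event in item~2 is $\{X>\lambda\}$, and
\[
\P(X>\lambda)\leq\E[X-\lambda+1]^+\leq\E[Y-\lambda+1]^+=\exp(1-\lambda)=\varepsilon.\tag*{\qed}
\]
\end{proof}

The first term in~\eqref{eq:z} depends only on the load. The second is $O(\sqrt{n_j})$ for fixed $\varepsilon$, uniformly up to full load. Neither depends on the hop count or on the rest of the network. Replacing $\varepsilon$ by $\varepsilon/n$ covers all flows at once.

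\section{Heterogeneous Case: Different Periods}\label{sec:hetero}

With different periods, a flow need not remain periodic with its own period, so Theorem~\ref{thm:burke} has no direct analogue. However, within a window no longer than the smallest period, the sources look like a random set of flows with a common period. We use this in the following model.
\begin{itemize}
\item[{\bf (M)}] The network is feed-forward, every link is a PS link with load at most $\rho<1$, and the periods have a common multiple $T$.
\end{itemize}
Let $w=\min_f\tau_f$ and $\bar s_j=\max_{f\in F_j}s_{f,j}$. Let $K=T\sum_j\sum_{f\in F_j}1/\tau_f$ be the number of transmissions in the network during a time $T$.

\begin{theorem}[Different periods]\label{thm:hetero}
Assume model {\bf (M)}. For $\varepsilon\in(0,1)$, set
\begin{equation}\label{eq:beta}
\beta_j=\bar s_j\,\frac{\log\bigl(3K/(\rho\varepsilon)\bigr)}{\rho-1-\log\rho},
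\end{equation}
and suppose that $\sum_{j\in\mathcal P}(\beta_j+\delta_j)\leq w/2$ for every path $\mathcal P$. Then, with probability at least $1-\varepsilon$, every busy period of every link $j$ is shorter than $\beta_j$. On that event, $D_f\leq\sum_{j\in R_f}(\beta_j+\delta_j)$ for all $f$.
\end{theorem}

\begin{proof}
Let $J=\lceil2T/w\rceil\leq3T/w$ and $\mathcal A=\{iw/2:0\leq i<J\}+T\Z$. Consecutive points of $\mathcal A$ are at most $w/2$ apart. For $a\in\mathcal A$, define an auxiliary network $\mathcal N_a$ with the same links and routes. It contains the flows that emit a packet during $[a,a+w)$, and each of them repeats this emission with period $w$. Call $a$ \emph{good} if all loads of $\mathcal N_a$ are below one and, in its steady state, all busy periods of every link $j$ are shorter than $\beta_j$. This property is invariant under $a\mapsto a+T$.

\textbf{Step 1: all $a$ are good with probability at least $1-\varepsilon$.}
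Fix $a$. The flows belong to $\mathcal N_a$ independently, flow $f$ with probability $w/\tau_f$. Given this set of flows, their phases are independent and uniform on $\R/w\Z$.

Say that phases of the flows of $\mathcal N_a$ that cross $j$ are \emph{crowded at $j$} if some half-open arc of length $\beta_j$, starting at one of them, contains work at least $\beta_j$. If $j$ has load at least one in $\mathcal N_a$, the emission phases are crowded at $j$, as one sees by averaging over the position of the arc. If all loads are below one and $j$ has a busy period of length at least $\beta_j$, the arrival phases at $j$ are crowded. In that case Theorem~\ref{thm:burke} applies: given the set of flows, these arrival phases have the law of the emission phases. Hence
\[
\P(a\text{ is not good})\leq\sum_j\P(\text{the emission phases are crowded at }j).
\]

Condition on $f\in F_j$ belonging to $\mathcal N_a$, and on its phase. Every other $g\in F_j$ falls in the arc that starts at this phase with probability $\beta_j/\tau_g$, independently. Let $\eta=\log(1/\rho)/\bar s_j$. By convexity, $\exp(\eta s_{g,j})-1\leq(1/\rho-1)\,s_{g,j}/\bar s_j$. By Chernoff's bound, the arc contains work at least $\beta_j$ with probability at most
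\[
\exp\Bigl(\eta\bar s_j-\eta\beta_j+(1-\rho)\frac{\beta_j}{\bar s_j}\Bigr)=\frac1\rho\exp\Bigl(-\frac{\beta_j}{\bar s_j}(\rho-1-\log\rho)\Bigr)=\frac{\varepsilon}{3K}.
\]
We multiply by $w/\tau_f$ and sum over $f$, $j$ and the $J$ values of $a$ modulo $T$. The total is at most $\varepsilon$.

\textbf{Step 2: if all $a$ are good, the conclusion holds.}
Let $m_j$ be the largest sum of $\beta_i+\delta_i$ over the links $i\neq j$ of a path that ends at $j$. Then $m_j+\beta_j\leq w/2$. We prove the following for all $a\in\mathcal A$, by induction along a topological order of the links.
\begin{enumerate}
\item[(i)] The real network and $\mathcal N_a$ have the same arrivals at $j$ during $(a+m_j,a+w)$.
\item[(ii)] All busy periods of $j$ in the real network are shorter than $\beta_j$.
\item[(iii)] The two networks have the same departures from $j$ during $(a+m_j+\beta_j,a+w)$.
\end{enumerate}
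Claim (i) follows from (iii) for the predecessors of $j$, and from the equality of the emissions during $[a,a+w)$.

For (ii), let a real busy period start at $t$. Choose $a\in\mathcal A$ with $a+m_j<t\leq a+m_j+w/2$. Then $[t,t+\beta_j)\subset(a+m_j,a+w)$. If the real link were busy throughout $[t,t+\beta_j)$, then by (i) the same arrivals would keep $j$ busy in $\mathcal N_a$. This is impossible since $a$ is good.

For (iii), both copies of $j$ have busy periods shorter than $\beta_j$. The copy with the larger workload at $a+m_j$ is therefore empty before $a+m_j+\beta_j$. We conclude by (i) and item~2 of Lemma~\ref{lem:steady}.

Finally, the sojourn of a packet at a link lies within one busy period.\qed
\end{proof}

We now allow cycles and arbitrary real periods, at the price of giving up work conservation. Split each link $j$ into \emph{lanes}, each of them a PS server with a fixed rate. Two flows use the same lane if they have the same period and $j$ has the same position in their routes. Let $k_j$ be the number of lanes of $j$; it is at most the number of distinct periods times the largest hop count. A lane whose flows have total rate $r'$ gets the rate $c'=r'+(c_j-r_j)/k_j$.

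\begin{corollary}[Any topology, with lanes]\label{cor:lanes}
With these lanes, for any routes and periods, and with $\lambda=1+\log(1/\varepsilon)$,
\[
\P\Bigl(D_f>\sum_{j\in R_f}\Bigl(\delta_j+(1+\lambda)\frac{k_j\,\ell_f}{c_j-r_j}\Bigr)\Bigr)\leq\varepsilon .
\]
\end{corollary}
\begin{proof}
The position increases along every route, so the lanes of a given period form a network that satisfies {\bf (P)}. Apply Theorem~\ref{thm:delay} to it. Both $c'$ and $c'\log(c'/r')$ are at least $c'-r'=(c_j-r_j)/k_j$.\qed
\end{proof}

\section{Non-Preemptive Schedulers}\label{sec:sync}

One might expect Corollary~\ref{cor:burst} to hold approximately for FIFO, or for packetized fair queueing. It does not.

\begin{theorem}[Synchronization]\label{thm:sync}
For every $\rho\in(0,1)$ and $n\geq2$, there is a feed-forward network of $n$ flows with the same period and the same packet size $\ell$, with no latencies, such that:
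\begin{enumerate}
\item all loads are at most $\rho$, each route has at most $130/\rho$ links, and the depth is $O(\rho^{-1}\log n)$;
\item all routes end with the same link $j$, of load $\rho$, and every other link carries at most two flows;
\item if the links use any non-preemptive, work-conserving schedulers, then almost surely, in steady state, all $n$ flows have the same phase at $j$. In particular, $B_j=n\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\tau=1$, $m=\lceil4/\rho\rceil$ and $s=1/m$, so that $5\leq m\leq5/\rho$ and $4s\leq\rho$. We specify each link by its transmission time. A \emph{constant} is a quantity that does not depend on the phases.

A \emph{private} link carries one flow and has a transmission time in $(0,s]$. With $m$ of them, we can shift the phase of a flow by any constant modulo~$1$. A \emph{shared} link carries two flows and has a transmission time $\sigma\in\{s,2s\}$. If their phases differ, the scheduler never has a choice to make in steady state. A packet that arrives less than $\sigma$ after the other one leaves exactly $\sigma$ after it, and otherwise it does not wait. We combine these links into two operations.

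\textbf{Step 1: sweeping a flow $f$ with a flow $p$.}
The two flows cross $2m$ shared links of transmission time $s$. After each of them, $p$ crosses a private link of transmission time $s/2$. Let $d$ be the phase of $f$ minus that of $p$, and assume that initially $d\in(0,1)$.

A shared link maps $d$ to $\min\{\max\{d,s\},1-s\}$, and a private link subtracts $s/2$ from it. So $d\in[s/2,1-3s/2]$ on entry to every shared link but the first, and $p$ does not wait at these links. Each of them, together with the preceding private link, maps $d$ to $\max\{d-s/2,s\}$. Hence $d=s$ after the last shared link. At the end of the sweep, $d$ is the constant $s/2$. The phase of $p$ has moved by a constant plus its wait at the first link, which lies in $[0,s)$.

\textbf{Step 2: snapping a flow $f$ to a flow $g$.}
Assume that the phase of $f$ minus that of $g$ lies in a constant arc $[\alpha,\alpha+s)$. With $m$ private links for $f$, move this arc to $[s/2,3s/2)$. Then let both flows cross a shared link of transmission time $2s$. Flow $g$ does not wait, and $f$ leaves exactly $2s$ after it. So the phase of $g$ moves by a constant, and the difference of the two phases becomes a constant.

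\textbf{Step 3: two locked flows lock a third.}
Sweep flow~1 with flow~2, and let $\omega$ be the resulting phase of flow~1. Call a flow \emph{locked} if its current phase is $\omega$ plus a constant. Flows~1 and~2 are now locked.

Let $g$ and $p$ be locked, and let $f$ be a flow that has not crossed any link yet. Its phase is independent of that of $p$, so almost surely they differ. Sweep $f$ with $p$. Each of $p$ and $f$ now lies in a constant arc of length $s$ relative to $g$. Snap $p$ to $g$, then $f$ to $g$. All three flows are then locked.

\textbf{Step 4: the network.}
Each locked pair, starting with flows~1 and~2, locks four new flows, which form two new pairs. Continue generation by generation until all flows are locked. Then bring every phase to $\omega$ with $m$ private links per flow, and end all routes with a link $j$ of transmission time $\rho/n$. Items~2 and~3 hold.

Every link is created after those that precede it on a route, so the network is feed-forward. There are $O(\log n)$ generations and each pair creates $O(m)$ links, which bounds the depth. A flow crosses at most $4m$ links to become locked, at most $4(5m+1)$ to lock others, and $m+1$ at the end. The total is at most $25m+5\leq26m\leq130/\rho$.\qed
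\end{proof}

\noindent{\bf Remarks.}
1. At link $j$, a packet waits $(n-1)/2$ transmission times on average, against $\rho/(2(1-\rho))$ for Poisson arrivals. With PS in the same network, the phases at $j$ are independent and uniform. The construction uses slow links with tuned rates. It does not contradict the evidence of~\cite{BPR01} for networks of highly multiplexed links.

\noindent 2. The order $1/\rho$ of the hop count is optimal. A work-conserving link of load at most $\rho$ delays a packet by at most $\rho\tau$. So $n$ flows can be synchronized after $H$ hops only if their phases, corrected for latencies, lie in an arc of length $H\rho\tau$. If $H\rho<1$, this has probability at most $n(H\rho)^{n-1}$.

\section{Numerical Evaluation}\label{sec:num}

We evaluate the formulas for $\varepsilon=10^{-7}$; no simulation is involved.

\subsection{Homogeneous Case}
Consider model {\bf (P)} with equal packet sizes and $3000$ flows per link. Table~\ref{tab:num} gives our bounds, rounded up. They are the same for any routes and any depth. The deterministic values are attained when the $3000$ flows are synchronized on a common route.

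\begin{table}[h]
\centering
\caption{Bounds for $n_j=3000$ and $\varepsilon=10^{-7}$.}\label{tab:num}
\begin{tabular}{l|cccc|c}
Load $\rho_j$ & \ $0.5$\ & \ $0.8$\ & \ $0.9$\ & \ $0.99$\ & \ Deterministic\\\hline
Burstiness~\eqref{eq:burst}, in packets & 192 & 192 & 192 & 192 & 3000\\
Delay per hop~\eqref{eq:z}, in transmission times\ & 26 & 78 & 164 & 323 & 3000
\end{tabular}
\end{table}

\subsection{Heterogeneous Case}
Consider model {\bf (M)} with $10$~Gb/s links, packets of $1000$ bits, latencies of $1~\mu$s, $\rho=0.5$, $K=10^7$ and a smallest period of $1$~ms. Then~\eqref{eq:beta} gives $\beta_j<17.7~\mu$s, and the condition of Theorem~\ref{thm:hetero} holds for every depth up to $26$.

\section{Conclusion}\label{sec:conclusion}

For flows with a common period, in the steady state of a feed-forward network, processor sharing preserves independent, uniform phases exactly. The quasi-deterministic burstiness bounds of a single node then hold at every link, and end-to-end delays have a closed-form bound that is valid at all times. No non-preemptive, work-conserving scheduler has this property in all feed-forward networks.

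Processor sharing is an idealization, and Theorem~\ref{thm:sync} shows that its exact invariance does not pass to packetized versions. It remains open how much of it survives when the service quantum is small and the routes are short. We also leave open the warm-up phase, and cyclic networks whose links are not split into lanes.

\end{document}
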